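# A Short Proof of the Convergence Bound for Online Robust and Adaptive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukushima, Nitanda, and Yamanishi introduced SRA, a stochastic approximation scheme that skips every update whose norm exceeds a threshold. Their main theorem bounds the expected squared norm of the mean field on a contaminated data stream. We prove this bound, with the published step-size condition and coefficients, from three inequalities for a single step. The key observation is that skipping never increases the norm of an update. It makes the centered noise vector, its case-by-case variance estimate, and the uniformity of the outliers unnecessary. The published statement needs two qualifications: one concerns its unspecified constant $M$, and the other concerns streams in which outliers are the majority. We state both and show by counterexamples that they cannot be removed.

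## 1 Introduction

### 1.1 Purpose of this paper

An online learner should resist outliers and also follow changes in the source of its data. Fukushima et al. (2020) studied these competing demands through the stochastic approximation-based robustness–adaptivity algorithm (SRA). It runs stochastic approximation (SA) (Robbins and Monro 1951) with step sizes $\rho_k$ and discards updates of norm greater than $\gamma$. Their main result, Theorem 2, is a non-asymptotic bound in which both parameters appear.

Our purpose is to give a simpler, self-contained proof of that theorem. The original proof measures the distance of the truncated update from the mean field. Truncation can increase this distance, so several cases have to be estimated separately. We measure the distance from the origin, which truncation can only decrease.

### 1.2 Related work

We review the analyses of biased SA from which our method comes, and then other algorithms that limit the influence of single observations.

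#### 1.2.1 Non-asymptotic analysis of biased SA

Ghadimi and Lan (2013) analyzed non-convex stochastic gradient descent (SGD) by summing a descent inequality and stopping at a random time. Karimi et al. (2019) extended this argument to mean fields that are not gradients. Fukushima et al. (2020) adapted the latter proof to SRA. Theirs is the closest work, and the only earlier proof of the theorem that we know.

Bottou et al. (2018) and Ajalloeian and Stich (2020) treated biased gradient estimates. Khaled and Richtárik (2020) and Demidovich et al. (2023) placed their assumptions on the uncentered second moment of the estimate. Dieuleveut et al. (2023) developed a framework for biased non-gradient SA, which takes estimates of the bias and variance as input.

The descent-and-sum scheme, the use of uncentered moments, and the absorption of the bias by Young's inequality all come from this literature. Our contribution is to see that, for SRA, they remove most of the original argument and still give the published bound.

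#### 1.2.2 Clipping and filtering

Koloskova et al. (2023) quantified the unavoidable bias of clipped SGD. Sankararaman and Narayanaswamy (2023) showed that clipped SGD tolerates both drift and corruption for strongly convex losses. Van Erven et al. (2021) filtered large gradients in online convex optimization, and Haddock et al. (2026) filtered samples by quantiles of the loss. These results concern other algorithms and are not used below.

### 1.3 Significance of this paper

#### 1.3.1 Simpler proof of the convergence bound

The original proof writes the truncated update as $G=h+\xi$, where $h$ is the mean field. It loses a factor of two in separating $h$ from $\xi$. It then needs a lemma that estimates $\xi$ for accepted inliers, rejected inliers, and outliers.

We replace all of this by $\|G\|\le\min(\|H\|,\gamma)$, where $H$ is the untruncated update. The factor $1/2$ in the descent inequality then survives. If the inlier proportion $\alpha$ is at least $1/2$, the published noise term follows simply from $\sigma_0^2/2\le\alpha\sigma_0^2$, and the mixture is never split into its components. The same lines also give a bound whose step-size condition does not involve $\gamma$.

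#### 1.3.2 Precise scope of the theorem

The published statement has to be qualified at two points.

First, it specifies the constant $M$ only through an existence lemma. We prove that $M$ exists, and we give an explicit value under the tail bound invoked in the original proof. If the constant $d_1$ of Assumption 1 is at most $4$, every $M$ allowed by the original lemma works unchanged. If $d_1>4$, we multiply it by $\sqrt{d_1}/2$. Without an enlargement the published inequality is false.

Second, the original proof asserts a moment bound for outliers that does not follow from the stated hypotheses. If the moment bounds used in that proof are granted, we prove the theorem for all parameters. From the published variance hypothesis alone, we prove it on a range that contains every $\alpha\ge1/2$ and every $\gamma\le\sqrt d\,U$. Outside that range it has counterexamples.

## 2 Preliminaries

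This section fixes the model and the assumptions, in the notation of Fukushima et al. (2020).

### 2.1 Problem setting

The observations $Y_1,Y_2,\ldots\in\mathbb R^d$ are independent with density

$$
\alpha f+(1-\alpha)f_{\rm noise},\qquad 0<\alpha<1. \tag{1}
$$

Here $f$ generates the inliers, and $f_{\rm noise}$ is uniform on $[-U,U]^d$. Our proofs never use the uniformity. As in the original theorem, we consider a stretch of the stream on which the distribution is fixed. After a change point, the result is applied again from the current iterate.

### 2.2 Non-asymptotic analysis of SA

Let $H_\theta(y)\in\mathbb R^p$ be the stochastic update and $h(\theta)=\mathbb E[H_\theta(Y_1)]$ its mean field. The initial point $\theta_0$ and the step sizes $\rho_k>0$ are deterministic, and the iterates lie in a convex set $\Theta\subset\mathbb R^p$. We write $\mathbb E_k$ and $P_k$ for expectation and probability given $Y_1,\ldots,Y_k$.

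**Assumption 1** (Karimi et al. 2019). There are a differentiable function $V$ and constants $c_0\ge0$ and $c_1,d_0,d_1,L>0$ such that, for all $\theta,\theta'\in\Theta$:

- (a) $\|h(\theta)\|^2\le c_0+c_1\langle\nabla V(\theta)\,|\,h(\theta)\rangle$;
- (b) $\|\nabla V(\theta)\|\le d_0+d_1\|h(\theta)\|$;
- (c) $\|\nabla V(\theta)-\nabla V(\theta')\|\le L\|\theta-\theta'\|$.

Integrating (c) along a segment gives the descent inequality

$$
V(\theta')\le V(\theta)+\langle\nabla V(\theta)\,|\,\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2. \tag{2}
$$

The published variance hypothesis is that, for constants $\sigma_0^2,\sigma_1^2\in[0,\infty)$ and all $k$,

$$
\mathbb E_k\|H_{\theta_k}(Y_{k+1})-h(\theta_k)\|^2\le\sigma_0^2+\sigma_1^2\|h(\theta_k)\|^2. \tag{3}
$$

Fix $n\ge1$. All sums run over $k=0,\ldots,n$. The stopping index $N$ is independent of the data, and $P(N=k)$ is proportional to $\rho_{k+1}$. Thus

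$$
\mathbb E\|h(\theta_N)\|^2=\frac{\sum\rho_{k+1}\,\mathbb E\|h(\theta_k)\|^2}{\sum\rho_{k+1}}.
$$

We put $V_{0,n}=\mathbb E[V(\theta_0)-V(\theta_{n+1})]$. Fukushima et al. write conditional expectations in these two expressions. We read them as total expectations, as in the following result, which their theorem extends. It is quoted only for comparison.

**Theorem 1** (Karimi et al. 2019). *Let $\theta_{k+1}=\theta_k-\rho_{k+1}H_{\theta_k}(Y_{k+1})$. Suppose that Assumption 1(a), (c) and Equation (3) hold, and that $\rho_k\le1/(2c_1L(1+\sigma_1^2))$ for all $k$. Then*

$$
\mathbb E\|h(\theta_N)\|^2\le2c_0+2c_1\frac{V_{0,n}+L\sigma_0^2\sum\rho_{k+1}^2}{\sum\rho_{k+1}}.
$$

## 3 Algorithm

Given a threshold $\gamma>0$, SRA (Fukushima et al. 2020) is the recursion

$$
\theta_{k+1}=\theta_k-\rho_{k+1}G_{\theta_k}(Y_{k+1}),\qquad
G_\theta(y)=H_\theta(y)\,\mathbf 1\{\|H_\theta(y)\|\le\gamma\}. \tag{4}
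$$

From now on, $\theta_k$ denotes these iterates. When $k$ is fixed, we abbreviate $H_{\theta_k}(Y_{k+1})$, $G_{\theta_k}(Y_{k+1})$, $h(\theta_k)$, and $\nabla V(\theta_k)$ to $H$, $G$, $h$, and $\nabla V$. By definition,

$$
\|G\|\le\min(\|H\|,\gamma). \tag{5}
$$

In particular, $\theta_0,\ldots,\theta_{n+1}$ stay in a bounded set. By Assumption 1, the functions $V$, $\nabla V$, and $h$ are bounded there, so their values at the iterates are integrable.

## 4 Convergence analysis

This section states the results, and Appendix A proves them. We write

$$
I_M=\int_\gamma^\infty e^{-z^2/M^2}\,\mathrm dz,\qquad
S=\alpha\sigma_0^2+(1-\alpha)\min(dU^2,\gamma^2),\qquad
\kappa=\max\Bigl(1,\frac{\sqrt{d_1}}2\Bigr).
$$

### 4.1 Upper bound on the mean field

The constant $M$ expresses the bias of truncation as a Gaussian integral. We call $M>0$ *admissible* if, almost surely,

$$
\kappa\,\langle\nabla V\,|\,h-\mathbb E_kG\rangle\le I_M\|\nabla V\|\qquad(k=0,\ldots,n). \tag{6}
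$$

Without the factor $\kappa$, this is the property that defines $M$ in Lemma 1 of Fukushima et al. The two definitions therefore agree when $d_1\le4$. In general, a change of variables gives

$$
\kappa I_M=\int_{\kappa\gamma}^\infty e^{-z^2/(\kappa M)^2}\,\mathrm dz\le I_{\kappa M}, \tag{7}
$$

so $\kappa$ times their constant is admissible.

**Lemma 1.** *Let Assumption 1 hold.*

*(a) There is an $M$ that is admissible for all step sizes $\rho_k\le1/(4c_1L)$.*

*(b) If $P_k(\|H\|>z)\le e^{-z^2/M_0^2}$ for all $z\ge\gamma$ and $k\le n$, then $M=2\kappa M_0$ is admissible.*

Part (a) needs no tail assumption, but its value of $M$ may be too large to be useful. The tail bound in (b) is the one invoked in the original proof. It does not follow from finite variance, so we state it as a hypothesis. When it holds for all $z$ and $k$, the resulting $M$ is independent of $\gamma$ and $n$.

The original theorem states Equation (3) for the whole stream, whereas its proof applies Equation (3) to the inliers only. We cover both readings. Let $\mathbb E_k^f$ and $\mathbb E_k^{\rm noise}$ denote $\mathbb E_k$ with $Y_{k+1}$ drawn from the indicated component of Equation (1).

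**Assumption 2.** One of the following holds.

- **(A)** Equation (3) holds, and
$$
(1-2\alpha)\gamma^2\le2(1-\alpha)dU^2. \tag{8}
$$
- **(B)** Equation (3) holds with $\mathbb E_k^f$ in place of $\mathbb E_k$. If $\gamma^2>dU^2$, then also $\mathbb E_k^{\rm noise}\|G-h\|^2\le dU^2$ for all $k$.

Equation (8) is automatic if $\alpha\ge1/2$ or $\gamma\le\sqrt d\,U$. Form (B) does not restrict the parameters. It follows from the two estimates used in Appendix A.2 of Fukushima et al., namely Equation (3) for inliers and $\mathbb E_k^{\rm noise}\|G-h\|^2\le\min(dU^2,\gamma^2)$.

We can now state Theorem 2 of Fukushima et al. (2020).

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $M$ be admissible. If*

$$
\rho_k<\frac{1-2c_1d_1I_M}{2c_1L(\sigma_1^2+2)}\qquad(k=1,\ldots,n+1), \tag{9}
$$

*then the iterates of SRA satisfy*

$$
\mathbb E\|h(\theta_N)\|^2\le2\bigl(c_0+c_1(d_0+1)I_M\bigr)
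+2c_1\frac{V_{0,n}+L\bigl(\alpha\sigma_0^2+(1-\alpha)\min(dU^2,\gamma^2)\bigr)\sum\rho_{k+1}^2}{\sum\rho_{k+1}}. \tag{10}
$$

Equation (9) implies $\rho_k\le1/(4c_1L)$, so Lemma 1(a) covers all the step sizes in the theorem.

### 4.2 Effect of $\gamma$

Equation (9) ties the step size to the threshold. Under Equation (3), the same proof removes this tie.

**Corollary 1.** *Let Assumption 1 and Equation (3) hold, with arbitrary $\alpha$, $\gamma$, and $f_{\rm noise}$. Suppose that $\rho_{k+1}\le1/(2c_1L(1+\sigma_1^2))$ and $\|h-\mathbb E_kG\|\le b$ almost surely for $k\le n$. Then*

$$
\mathbb E\|h(\theta_N)\|^2\le2\bigl(c_0+c_1d_0b+c_1^2d_1^2b^2\bigr)
+c_1\frac{2V_{0,n}+L\min(\sigma_0^2,\gamma^2)\sum\rho_{k+1}^2}{\sum\rho_{k+1}}.
$$

*Under the tail bound of Lemma 1(b), one may take $b=I_{2M_0}$.*

The step-size condition is that of Theorem 1, and the bound remains valid when Equation (8) fails. Although $U$ has disappeared, outliers still matter, because $h$ and $\sigma_0$ refer to the contaminated stream.

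## 5 Examples

The examples in this section justify the qualifications in Section 1.3.2. They play no part in the proof of Theorem 2.

We take $p=1$, $\Theta=[-1,1]$, $\theta_0=0$, and a constant step size $\rho$ small enough to keep the iterates in $\Theta$. The update $H_\theta(y)=\varphi(y)$ does not depend on $\theta$. Since $Y_1$ has a density, $Z=\varphi(Y_1)$ can be given any law. We set $c_0=\sigma_1=0$, $L=1$, and $\sigma_0^2=\operatorname{Var}Z$, so that Equation (3) holds.

### 5.1 Range of the parameters

Suppose that Equation (8) fails. Let $Z=\pm\gamma$ with equal probabilities, $V(\theta)=\theta^2/2$, and $c_1=d_0=d_1=1$. Then $h=0$ and Assumption 1 holds. No update is rejected, so every $M$ is admissible.

Here $V_{0,n}=-(n+1)\rho^2\gamma^2/2$, and Equation (10) reads

$$
0\le4I_M-\rho(\gamma^2-2S).
$$

However, $2S\le2\alpha\gamma^2+2(1-\alpha)dU^2<\gamma^2$. For fixed $\rho<1/4$ and small $M$, Equation (9) therefore holds and Equation (10) fails.

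A larger $M$ that is independent of the threshold does not help. If we keep $Z$ and raise the threshold, then $I_M\to0$ and the same contradiction results.

### 5.2 Choice of $M$

Now let $\alpha\ge1/2$, $V(\theta)=\lambda\theta$, $c_1=1/d_1$, and $g=\mathbb E[Z\mathbf 1\{|Z|\le\gamma\}]$. Then $V_{0,n}=(n+1)\rho\lambda g$. If $I_M<1/2$, all small step sizes satisfy Equation (9), and letting $\rho\to0$ in Equation (10) gives

$$
d_1h^2\le2\bigl((d_0+1)I_M+\lambda g\bigr). \tag{11}
$$

Assumption 1 holds in each of the following cases.

**The factor $\sqrt{d_1}/2$ in Equation (6) cannot be reduced.** Let $0<\kappa'<\sqrt{d_1}/2$, and choose $b$ with $2\kappa'/d_1<b<1/(2\kappa')$. Take $Z\equiv b$, $\gamma<b$, and $\lambda=d_1b$, so that $h=b$ and $g=0$. Choose $M$ with $I_M=\kappa'b<1/2$. Then Equation (6) holds with $\kappa'$ in place of $\kappa$. Equation (11) becomes $b\le2(d_0+1)\kappa'/d_1$, which is false for small $d_0$.

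For $d_1>4$ this includes the original definition, $\kappa'=1$. The original calculation in fact produces $d_0+d_1$ where $d_0+1$ is printed.

**The tail constant itself cannot serve as $M$.** Let $Z$ take the values $2,-1,0$ with probabilities $0.01,0.02,0.97$. Then $P(|Z|\ge z)\le e^{-z^2}$ for all $z\ge0$, so $M_0=1$. For $\gamma=1.9$ and $\lambda=d_0=1$, we have $h=0$ and $g=-0.02$. Equation (11) requires $I_M\ge0.01$, whereas $I_1\le e^{-\gamma^2}/(2\gamma)<0.008$.

**Finite variance gives no $M$ independent of $\gamma$.** Let $Z+1$ be exponential with mean one, and let $\lambda=d_0=1$. For $\gamma\ge1$, Equation (11) requires $2I_M\ge(\gamma+1)e^{-\gamma-1}$. For every fixed $M$, this fails when $\gamma$ is large.

## 6 Conclusion

We proved the convergence bound of SRA from one estimate of the second moment, one estimate of the bias, and the descent inequality. The simplification comes from leaving the truncated update uncentered. We also determined the parameter range in which the published variance hypothesis suffices, and made the constant $M$ explicit. Our analysis does not address distributions that drift gradually, which Fukushima et al. also left open.

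## Appendix A Proofs for Section 4

### A.1 Proof of Lemma 1

By the Cauchy–Schwarz inequality, it suffices to show that $\kappa\|h-\mathbb E_kG\|\le I_M$.

(a) The iterates $\theta_0,\ldots,\theta_n$ lie within distance $n\gamma/(4c_1L)$ of $\theta_0$. On this set $\nabla V$ is bounded by Assumption 1(c), and hence $h$ is bounded by Assumption 1(a). Thus $\|h-\mathbb E_kG\|\le\|h\|+\gamma$ is bounded, while $I_M\to\infty$ as $M\to\infty$.

(b) Since $h-\mathbb E_kG=\mathbb E_k[H\mathbf 1\{\|H\|>\gamma\}]$, the tail bound and integration by parts give

$$
\|h-\mathbb E_kG\|\le\gamma P_k(\|H\|>\gamma)+\int_\gamma^\infty P_k(\|H\|>z)\,\mathrm dz
\le\int_\gamma^\infty\frac{2z^2}{M_0^2}\,e^{-z^2/M_0^2}\,\mathrm dz\le I_{2M_0}.
$$

The last step uses $2u\le e\cdot\frac{3u}4\le e^{3u/4}$ with $u=z^2/M_0^2$. Now apply Equation (7). ∎

### A.2 Proof of Theorem 2

Fix $k$ and write $\rho=\rho_{k+1}$.

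*Second moment.* We claim that

$$
\tfrac12\mathbb E_k\|G\|^2\le S+(\sigma_1^2+1)\|h\|^2. \tag{12}
$$

Under (A), Equations (3) and (5) and the identity $\mathbb E_k\|H\|^2=\mathbb E_k\|H-h\|^2+\|h\|^2$ give

$$
\mathbb E_k\|G\|^2\le\min(\sigma_0^2,\gamma^2)+(\sigma_1^2+1)\|h\|^2. \tag{13}
$$

This proves the claim, because Equation (8) gives

$$
\tfrac12\min(\sigma_0^2,\gamma^2)\le\alpha\sigma_0^2+\max(\tfrac12-\alpha,0)\,\gamma^2\le S.
$$

Under (B), use Equation (5) and $\frac12\|v\|^2\le\|v-h\|^2+\|h\|^2$. They give $\frac12\mathbb E_k^f\|G\|^2\le\sigma_0^2+(\sigma_1^2+1)\|h\|^2$ and $\frac12\mathbb E_k^{\rm noise}\|G\|^2\le\min(dU^2,\gamma^2)+\|h\|^2$. Averaging with weights $\alpha$ and $1-\alpha$ proves the claim.

*Bias.* By Equation (6), Assumption 1(b), and the definition of $\kappa$,

$$
\langle\nabla V\,|\,h-\mathbb E_kG\rangle\le I_M\bigl(d_0+2\sqrt{d_1}\,\|h\|\bigr)\le I_M\bigl(d_0+1+d_1\|h\|^2\bigr). \tag{14}
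$$

*Descent.* Apply Equation (2), and then Assumption 1(a) and Equations (12) and (14):

$$
\begin{aligned}
\frac{c_1}\rho\,\mathbb E_k[V(\theta_k)-V(\theta_{k+1})]
&\ge c_1\langle\nabla V\,|\,h\rangle-c_1\langle\nabla V\,|\,h-\mathbb E_kG\rangle-\frac{c_1L\rho}2\,\mathbb E_k\|G\|^2\\
&\ge\bigl(1-c_1d_1I_M-c_1L\rho(\sigma_1^2+1)\bigr)\|h\|^2-c_0-c_1(d_0+1)I_M-c_1L\rho S.
\end{aligned} \tag{15}
$$

By Equation (9), the coefficient of $\|h\|^2$ is at least $1/2$. Multiply by $2\rho_{k+1}$, take expectations, and sum over $k$. The left side telescopes to $2c_1V_{0,n}$. Dividing by $\sum\rho_{k+1}$ gives Equation (10). ∎

### A.3 Proof of Corollary 1

In the first line of Equation (15), use Assumption 1(a) together with

$$
c_1\langle\nabla V\,|\,h-\mathbb E_kG\rangle\le c_1b\,(d_0+d_1\|h\|)\le c_1d_0b+c_1^2d_1^2b^2+\tfrac14\|h\|^2
$$

and, by Equation (13) and the step-size condition,

$$
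\frac{c_1L\rho}2\,\mathbb E_k\|G\|^2\le\frac{c_1L\rho}2\min(\sigma_0^2,\gamma^2)+\tfrac14\|h\|^2.
$$

The remaining coefficient of $\|h\|^2$ is $1/2$, and we sum as before. The value $b=I_{2M_0}$ was obtained in Appendix A.1. ∎
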